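\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sign}{\operatorname{Sign}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\normone}[1]{\lVert #1\rVert_1}
\newcommand{\norminf}[1]{\lVert #1\rVert_\infty}
\newcommand{\ind}[1]{\mathbf1\{#1\}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Euclidean Complexity of Sign-Based Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sign-based variance reduction finds a point with $\ell_1$ gradient norm $\epsilon$ from $O(d^{3/2}\epsilon^{-3})$ samples in dimension $d$. The factor $d^{3/2}$ has been explained by the choice of norm, since variance reduction without signs needs only $O(\epsilon^{-3})$ samples in the $\ell_2$-norm. We show that deterministic sign updates pay the whole factor in the $\ell_2$-norm, and even in the $\ell_\infty$-norm. For every $d\ge3$ and $p\in[1,\infty]$, the optimally tuned DVR-Sign method of Jiang, Li and Zhang needs $\Theta(d\epsilon^{-2}+ad^{3/2}n^{-1}\epsilon^{-3})$ iterations for $\ell_p$ accuracy $\epsilon$. Here $n$ is the number of workers and $a-1$ is the relative variance of the compressor. For general unbiased oracles, the lower bound holds for all prescribed schedules of step sizes, momentum parameters and batch sizes. We also determine the complexity under symmetric unimodal noise, the standard remedy for the bias of signs. Without uplink compression, its stochastic term in the $\ell_2$-norm is $\Theta(n^{-1}\min\{d^{3/2}\epsilon^{-3},d\epsilon^{-4}\})$. For finite sums with $M\ge a$ components, the term $d\sqrt{aM}\epsilon^{-2}$ is likewise tight in every $\ell_p$-norm. In the hard instances, estimation errors push many coordinates uphill and cancel the progress made in the one coordinate with a large gradient.
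\end{abstract}

\section{Introduction}
We study sign-based methods for the smooth nonconvex problem
\begin{equation}
\min_{x\in\R^d} f(x)=\frac1n\sum_{j=1}^n f_j(x),\qquad f_j(x)=\E_\xi F_j(x;\xi),
\label{eq:problem}
\end{equation}
in which $n$ workers communicate with a server. We also treat the finite-sum version, where $f_j$ is the average of $m$ components $f_{j,1},\ldots,f_{j,m}$ and $M=nm$.

A sign update can be broadcast with one bit per coordinate \citep{bernstein2018}. The SSVR method of \citet{jiang2024} applies it to the recursive estimator of \citet{cutkosky2019} and reaches $\E\normone{\nabla f}\le\epsilon$ with $O(d^{3/2}\epsilon^{-3})$ samples. Its authors account for the dimension factor by noting that $\normone g\approx\sqrt d\norm g$ for dense $g$. \citet{jiang2026} move the estimator to the server and feed it compressed increments. With a compressor of relative variance $\omega=a-1$, their DVR-Sign method needs
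\begin{equation}
O\!\left(\frac d{\epsilon^2}+\frac{ad^{3/2}}{n\epsilon^3}\right)
\label{eq:known}
\end{equation}
iterations in the $\ell_1$-norm. Their analysis gives the same bound in the $\ell_2$-norm, because the tracking error is multiplied by $\sqrt d$. For that criterion they switch to a second method, DVR-Q, which has an unbiased downlink and needs $O(a\epsilon^{-2}+a^{3/2}n^{-1}\epsilon^{-3})$ iterations.

This leaves open whether the switch is necessary. Oracle lower bounds cannot settle the question, since the $\Omega(\epsilon^{-3})$ bound of \citet{arjevani2023} is already attained in the $\ell_2$-norm in every dimension \citep{fang2018}. The closest results on sign updates concern other estimators. \citet{karimireddy2019} show that skewed noise can make signSGD ascend a linear function. \citet{tao2026a} compare signSGD with SGD through $\ell_1$ lower bounds, and \citet{tao2026b} prove a lower bound of order $K^{-1/4}$ for $K$ steps of signSGD with momentum and constant parameters. We know of no Euclidean lower bound for sign-based variance reduction whose $\epsilon^{-3}$ term grows with $d$.

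We prove that \eqref{eq:known} cannot be improved by retuning the method or by weakening the norm. One coordinate of our objective has slope $-\epsilon$. A group of about $d/2$ other coordinates has slopes of order $\epsilon/d$, and the method climbs these slopes fast enough to cancel its descent in the first coordinate. The difficulty is that variance reduction averages skewed noise away. We therefore build two mechanisms that turn \emph{symmetric} errors into a steady climb. One uses the correction term of the estimator, and the other uses its long memory.

\paragraph{Our contributions.}
The following bounds hold in every dimension $d\ge3$, and the lower bounds apply to the best iterate.
\begin{itemize}
\item Both terms of \eqref{eq:known} are necessary in every $\ell_p$-norm (Theorem~\ref{thm:main}). In the leading Euclidean term, DVR-Sign is therefore slower than DVR-Q by a factor $\Omega(d^{3/2}/\sqrt a)$. Dithering the sign saves a factor $d$ with the same message length (Proposition~\ref{prop:dither}).
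\item Under symmetric unimodal noise, the best tuning is, up to constants, either the known one or plain signSGD (Theorem~\ref{thm:sym}). For $\epsilon\lesssim d^{-1/2}$, symmetry does not improve the Euclidean complexity. For $\epsilon\gtrsim d^{-1/2}$, variance reduction does not improve it.
\item The finite-sum complexity of DVR-Sign-FS is tight in every $\ell_p$-norm, for every choice of refresh times and batch sizes (Theorem~\ref{thm:fs}).
\end{itemize}
These are lower bounds for a family of methods. They do not cover parameters chosen from the observed gradients, error feedback, or estimators with worker memory such as DASHA \citep{tyurin2022}.

\section{Assumptions}
We use the assumptions of \citet{jiang2026}. Throughout, $x_1=0$ and $f(x_1)-\inf f\le\Delta$.

\begin{assumption}\label{ass:oracle}
Worker $j$ has an oracle $g_j(x;\xi)$ with mean $\nabla f_j(x)$ such that, for all $x,x'$,
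\[
\E\norm{g_j(x;\xi)}^2\le H^2,\qquad
\E\norm{g_j(x;\xi)-g_j(x';\xi)}^2\le L^2\norm{x-x'}^2.
\]
\end{assumption}
We call $g_j$ a \emph{gradient oracle} if $g_j(x;\xi)=\nabla F_j(x;\xi)$. This is the case considered by \citet{jiang2026}. Our instances use gradient oracles whenever the step size is constant, as it is in their methods. For varying step sizes we allow general oracles, as in \citet{arjevani2023}.

\begin{assumption}\label{ass:compressor}
The compressor satisfies $\E Q(v)=v$ and $\E\norm{Q(v)-v}^2\le\omega\norm v^2$ for all $v$, and different calls are independent. We write $a=1+\omega$.
\end{assumption}

\begin{assumption}\label{ass:fs}
In the finite-sum problem, each $\nabla f_{j,i}$ is $L$-Lipschitz.
\end{assumption}

The letter $c_0$ denotes a sufficiently small absolute constant. The letter $C$ denotes absolute constants that do not depend on $c_0$ and may change between occurrences. The stochastic results concern accuracies with
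\begin{equation}
0<\epsilon\le c_0H,\qquad \epsilon H\le c_0L\Delta.
\label{eq:accuracy}
\end{equation}
This range does not depend on $d$, $n$ or $\omega$. Signs take values in $\{-1,1\}$, and we set $\Sign(0)=-1$. For the opposite convention, replace $x$ by $-x$ and $Q(v)$ by $-Q(-v)$ in our instances.

\section{The methods and the hard instances}
\subsection{Sign updates with a recursive estimator}
A \emph{schedule} is a deterministic sequence of step sizes $\eta_t>0$, momentum parameters $\beta_t\in[0,1]$ with $\beta_1=1$, and message counts $b_t\in\{n,2n,\ldots\}$. At iteration $t\le K$, each worker draws $b_t/n$ fresh samples and sends one message per sample. Suppressing the worker index, the server computes
\begin{equation}
\begin{split}
z_t&=(1-\beta_t)z_{t-1}+\frac1{b_t}\sum_{i=1}^{b_t}
Q\bigl(g(x_t;\xi_{t,i})-(1-\beta_t)g(x_{t-1};\xi_{t,i})\bigr),\\
x_{t+1}&=x_t-\eta_t\Sign(z_t).
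\end{split}
\label{eq:method}
\end{equation}
Let $N=\sum_{t=2}^Kb_t$, so that the first batch is not charged.

DVR-Sign has $\eta_t=\eta$ and $b_1=nB_0$, with $\beta_t=\beta$ and $b_t=n$ for $t\ge2$. When $Q$ is the identity, \eqref{eq:method} also contains SSVR, signSGD with arbitrary batches, and the sign version of SPIDER \citep{fang2018}.

Let $\tau$ be independent and uniform on $\{1,\ldots,K\}$, and put $\overline E_K=\E\norm{z_\tau-\nabla f(x_\tau)}^2$. Under Assumptions~\ref{ass:oracle} and~\ref{ass:compressor}, \citet[Section~4.1]{jiang2026} prove that DVR-Sign with $\beta>0$ satisfies
\begin{align}
\overline E_K&\le\frac an\left(\frac{H^2}{B_0\beta K}+2\beta H^2+\frac{2L^2\eta^2d}\beta\right),\label{eq:tracking}\\
\E\normone{\nabla f(x_\tau)}&\le\frac\Delta{\eta K}+\frac{L\eta d}2+2\sqrt{d\,\overline E_K}.\label{eq:master}
\end{align}

\subsection{How a sign update can climb}
Suppose that a function $\tilde f$ has slope $-\epsilon$ in its first coordinate, and that the iterates never fall below the level $-\Delta/2$. Flattening $\tilde f$ below that level does not change the run. The result is a lower-bounded objective on which every iterate has gradient norm at least $\epsilon$. It therefore suffices to prevent descent.

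Let $y$ be the mean of about $d/2$ coordinates. If the objective depends on them only through $y$, they share one sign, and $y$ moves by $\pm\eta_t$. As a function of $y$, the problem may have curvature of order $dL$ and noise of order $\sqrt dH$. The product of these two quantities is the source of $d^{3/2}$. We make $y$ move uphill by three mechanisms.

\paragraph{Rare spikes.}
Most samples report the wrong slope, and a rare large value restores the mean, as in \citet{karimireddy2019}. This defeats an estimator with a short memory.

\paragraph{Noise that depends on the direction of motion.}
A second group of coordinates, with mean $u$, moves to the right at every step. We add a small symmetric noise term whose value at the iterates depends on $u-y$. When $y$ moves uphill, $u-y$ is unchanged, and this term cancels in the same-sample difference. When $y$ moves downhill, it does not cancel. The estimate therefore fluctuates while its sign is correct and settles once its sign is wrong. This defeats an estimator with a long memory. It resembles transport by state-dependent diffusion \citep{buttiker1987}.

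\paragraph{A ratchet.}
Under symmetric noise, spikes are unavailable. We replace them by a gentle ramp with short, steep drops. A persistent negative error carries $y$ up the ramp, whereas a positive error of the same size cannot carry it back across a drop. This adapts the forced ratchet of \citet{magnasco1993}.

\section{Stochastic lower bounds}
\subsection{The lower bound for arbitrary schedules}
\begin{theorem}\label{thm:main}
Let $d\ge3$, $n\ge1$ and $\omega\ge0$, and assume \eqref{eq:accuracy}. Consider any schedule with
\begin{equation}
K\le c_0\frac{dL\Delta}{\epsilon^2}
\qquad\text{or}\qquad
N\le c_0\frac{a\,d^{3/2}L\Delta H}{\epsilon^3}.
\label{eq:budget}
\end{equation}
There are identical workers and a compressor satisfying Assumptions~\ref{ass:oracle} and~\ref{ass:compressor} for which \eqref{eq:method} obeys
\begin{equation}
\Pr\Bigl(\min_{t\le K}\norminf{\nabla f(x_t)}\ge\epsilon\Bigr)\ge\frac34.
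\label{eq:failure}
\end{equation}
Every $g(\cdot;\xi)$ is $L$-Lipschitz. If the step size is constant, then $g$ is a gradient oracle.
\end{theorem}

Define the \emph{$\ell_p$ complexity} of DVR-Sign on a class of instances as the least $K+B_0$ for which some $\eta,\beta$ give $\E\lVert\nabla f(x_\tau)\rVert_p\le\epsilon$ on the whole class.

\begin{corollary}\label{cor:main}
Let $d\ge3$ and assume \eqref{eq:accuracy}. For gradient oracles and compressors satisfying Assumptions~\ref{ass:oracle} and~\ref{ass:compressor}, and for every $p\in[1,\infty]$, the $\ell_p$ complexity of DVR-Sign is
\[
\Theta\!\left(\frac{dL\Delta}{\epsilon^2}+\frac{a\,d^{3/2}L\Delta H}{n\epsilon^3}\right).
\]
\end{corollary}
\textbf{Remark:} In particular, the coefficient $\sqrt d$ in \eqref{eq:master} cannot be replaced by $o(\sqrt d)$, even with the $\ell_\infty$-norm on the left. The hard instance does not depend on $\beta_t$ or $b_t$. If all steps are at most $\epsilon/(dL)$, its objective is convex.

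\subsection{The lower bound for symmetric noise}
Symmetric unimodal noise makes the sign of a fresh stochastic gradient at least as likely to be right as wrong \citep{bernstein2018,bernstein2019}. The next theorem shows that a recursive estimator can climb despite such noise. Write
\[
K_{\rm sym}=\frac{dL\Delta}{\epsilon^2}
+\frac1n\min\left\{\frac{d^{3/2}L\Delta H}{\epsilon^3},\ \frac{dL\Delta H^2}{\epsilon^4}\right\}.
\]

\begin{theorem}\label{thm:sym}
Let $d\ge3$ and let $Q$ be the identity. Assume \eqref{eq:accuracy} and $\epsilon H\log(H/\epsilon)\le c_0L\Delta$. For all $\eta>0$, $\beta\in[0,1]$, $B_0\ge1$ and $K\le c_0K_{\rm sym}$, DVR-Sign satisfies \eqref{eq:failure} on an instance of the form
\[
F_j(x;\chi)=f(x)+\chi\,G(x),\qquad \chi\text{ uniform on }[-1,1].
\]
Every sample function is $L$-smooth and has gradient norm at most $H$.
\end{theorem}

\begin{corollary}\label{cor:sym}
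In the setting of Theorem~\ref{thm:sym}, consider the gradient oracles satisfying Assumption~\ref{ass:oracle} whose noise is symmetric and unimodal in each coordinate. For every $p\in[2,\infty]$, the $\ell_p$ complexity of DVR-Sign on this class is $\Theta(K_{\rm sym})$.
\end{corollary}
\textbf{Remark:} The two entries of the minimum cross at $\epsilon=H/\sqrt d$. Below that accuracy, bounded symmetric noise is as hard as arbitrary noise. Above it, the choice $\beta=1$, which turns variance reduction off, is optimal up to constants.

\subsection{Dithered signs for the \texorpdfstring{$\ell_2$}{l2} criterion}
Adding noise before taking a sign is a known device \citep{chen2020,jin2020}. Applied at the server, it shows that a factor $d$ in Theorem~\ref{thm:main} is caused by the determinism of the sign.

\begin{proposition}\label{prop:dither}
In DVR-Sign, replace $\Sign(z_t)$ by $\Sign(z_t+\kappa U_t)$, where $\kappa>0$ and the $U_t$ are independent and uniform on $[-1,1]^d$. Under Assumptions~\ref{ass:oracle} and~\ref{ass:compressor}, inequality \eqref{eq:tracking} still holds, and
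\[
\E\norm{\nabla f(x_\tau)}\le\frac\Delta{\eta K}+\frac{L\eta d}2+\frac\kappa2+\frac{\overline E_K}{2\kappa}.
\]
Under \eqref{eq:accuracy}, the resulting $\ell_2$ complexity is $O\bigl(dL\Delta\epsilon^{-2}+a\sqrt d\,L\Delta H/(n\epsilon^3)\bigr)$.
\end{proposition}

\section{The lower bound for finite-sum problems}
Fix a step size $\eta$ and a set of $r$ refresh times in $\{1,\ldots,K\}$ that contains $1$. At a refresh, the server obtains $z_t=\nabla f(x_t)$ at the cost of $M$ component gradients. At all other times it uses \eqref{eq:method} with $\beta_t=0$ and independent uniformly sampled components. If $N$ is the number of compressed messages, the total cost is $N_{\rm grad}=Mr+2N$.

DVR-Sign-FS has $b_t=n$ and refreshes every $m$ steps. Under Assumptions~\ref{ass:compressor} and~\ref{ass:fs}, \citet[Section~5.1]{jiang2026} show that it reaches $\E\normone{\nabla f(x_\tau)}\le\epsilon$ with
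\begin{equation}
N_{\rm grad}=O\!\left(M+\frac{dL\Delta}{\epsilon^2}\bigl[n+\sqrt{aM}\bigr]\right).
\label{eq:fs-known}
\end{equation}

\begin{theorem}\label{thm:fs}
Let $d\ge3$, $m\ge2$ and $\epsilon^2\le c_0L\Delta$. Consider any step size, refresh times and message counts with
\[
\min\Bigl\{K,\ r+\sqrt{rN/a}\Bigr\}\le c_0\frac{dL\Delta}{\epsilon^2}.
\]
Then \eqref{eq:failure} holds for some instance satisfying Assumptions~\ref{ass:compressor} and~\ref{ass:fs}.
\end{theorem}

\begin{corollary}\label{cor:fs}
Let $d\ge3$, $m\ge2$, $\epsilon^2\le c_0L\Delta$ and $a\le M$. For every $p\in[1,\infty]$, the order in \eqref{eq:fs-known} is optimal among these methods for the guarantee $\E\lVert\nabla f(x_\tau)\rVert_p\le\epsilon$.
\end{corollary}

\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{The common construction}
\subsection{Reduction to three variables}
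Put $k=\lfloor(d-1)/2\rfloor\ge d/4$. Let $w$ be the first coordinate of $x$. Let $u$ and $y$ be the means of two disjoint groups of $k$ further coordinates. All our functions depend only on $(w,u,y)$. Define
\[
\bar L=kL/4,\qquad \bar H=\sqrt k\,H/4,\qquad \bar\eta=32\epsilon/\bar L.
\]
The map $x\mapsto(u,y)$ has operator norm $k^{-1/2}$. Hence an $\bar L$-smooth function of $(u,y)$ is $L/4$-smooth in $x$. Similarly, a gradient of norm $\bar H$ in $(u,y)$ has norm $H/4$ in $x$.

We use the compressor
\begin{equation}
Q(v)=\zeta v^+-v^-,\qquad \Pr(\zeta=a)=1/a,\quad\Pr(\zeta=0)=1-1/a,
\label{eq:Q}
\end{equation}
where $v^+$ and $v^-$ are the coordinatewise positive and negative parts. It is unbiased with variance $\omega\norm{v^+}^2$, and it is the identity when $\omega=0$. All coordinates of a group receive the same estimate. Since $Q$ is positively homogeneous, $(w,u,y)$ follows the three-dimensional version of \eqref{eq:method}, driven by the oracle's estimates of $\partial_w,\partial_u,\partial_y$.

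\begin{lemma}\label{lem:truncate}
Let $\tilde f=-\epsilon w+\psi(u)+\phi(y)$, where $\psi$ and $\phi$ vanish at $0$, are $\bar L$-smooth, and have derivatives bounded by $C\epsilon$. If $\epsilon^2\le c_0L\Delta$, there is an $L/2$-smooth $f$ with $f(0)-\inf f\le\Delta$ and $\norm{\nabla f}\le C\epsilon$ that has the following property. Give $f$ and $\tilde f$ the same oracle noise. If the run on $\tilde f$ satisfies
\begin{equation}
\Pr\bigl(\tilde f(x_t)\ge-\Delta/2\text{ for all }t\le K\bigr)\ge3/4,
\label{eq:survive}
\end{equation}
then the run on $f$ satisfies \eqref{eq:failure}.
\end{lemma}
\begin{proof}
Let $\Phi(0)=0$. Let $\Phi'$ equal $1$ on $[-\Delta/2,\infty)$, equal $0$ on $(-\infty,-3\Delta/2]$, and be linear in between. Then $\Phi$ is convex and $\inf\Phi=-\Delta$. Set $f=\Phi\circ\tilde f$. Its gradient has Lipschitz constant at most $L/4+C\epsilon^2/\Delta\le L/2$.

The two gradients agree wherever $\tilde f\ge-\Delta/2$. On the event in \eqref{eq:survive}, the two runs therefore coincide, and $\partial_wf(x_t)=-\epsilon$ for all $t\le K$.
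\end{proof}
From now on, all runs in the lower-bound proofs are on $\tilde f$.

\subsection{The objective}\label{app:objective}
Let $\Lambda_t=\sum_{s\le t}\eta_s$. Call step $t$ \emph{short} if $\eta_t\le\bar\eta$, and \emph{long} otherwise. We neutralize long steps by placing bumps between consecutive iterates, a device familiar from \citet{cartis2010} and \citet{drori2020}.

Take $\phi(y)=4\epsilon y$. Let $\psi'$ equal $-\epsilon$ plus, for each long step $t$, a symmetric tent of height $16\epsilon$ on $[\Lambda_{t-1},\Lambda_t]$. This tent has slope $32\epsilon/\eta_t\le\bar L$ and area $8\epsilon\eta_t$.

The oracles used with this objective have no noise in $w$ or $u$ at the iterates. Moreover, \eqref{eq:Q} transmits nonpositive entries exactly. By induction, the estimates of $\partial_w$ and $\partial_u$ always equal $-\epsilon$, and $w_t=u_t=\Lambda_{t-1}$.

Write $4\epsilon Z_t$ for the estimate of $\partial_y$. Step $t$ is \emph{uphill} if $Z_t\le0$, in which case $y_{t+1}=y_t+\eta_t$. Otherwise it is \emph{downhill}. Apart from the bumps, an uphill step changes $\tilde f$ by $2\epsilon\eta_t$ and a downhill step changes it by $-6\epsilon\eta_t$. If $D_t$ is the total length of the short downhill steps up to time $t$, then
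\begin{equation}
\tilde f(x_{t+1})\ge2\epsilon(\Lambda_t-4D_t).
\label{eq:height}
\end{equation}

\begin{lemma}\label{lem:dyadic}
For this objective, \eqref{eq:survive} holds if $K\le c_0dL\Delta/\epsilon^2$. It also holds if, for some $0<A\le Cc_0\Delta/\epsilon$,
\begin{equation}
\E D_t\le4\theta\Lambda_t+A/\theta^2\qquad\text{for all }t\le K\text{ and }\theta\in(0,1].
\label{eq:criterion}
\end{equation}
\end{lemma}
\begin{proof}
Put $\Lambda_*=\Delta/(16\epsilon)$. By \eqref{eq:height}, the inequality $\tilde f(x_{t+1})<-\Delta/2$ requires $D_t>\Lambda_*+\Lambda_t/4$. In the first case this is impossible, because $D_t\le K\bar\eta\le\Lambda_*$.

In the second case, let $t_j$ be the last $t\in\{0,\ldots,K\}$ with $\Lambda_t\le2^j\Lambda_*$. A violation at time $t$ has $\Lambda_t\ge D_t>\Lambda_*$. Thus $2^{j-1}\Lambda_*<\Lambda_t\le2^j\Lambda_*$ for some $j\ge1$, and then $D_{t_j}>2^j\Lambda_*/8$. Apply Markov's inequality and \eqref{eq:criterion} with $\theta_j=(A/(2^j\Lambda_*))^{1/3}\le1$. The probability of a violation is at most
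\[
\sum_{j\ge1}40\,\theta_j\le160(A/\Lambda_*)^{1/3}\le1/4.\qedhere
\]
\end{proof}

\subsection{Noise that depends on the direction of motion}\label{app:ripple}
We next construct a noise field with norm at most $\epsilon$ and Lipschitz constant at most $\bar L$ in the variables $(u,y)$. At every possible iterate, its only nonzero component is the $y$ component $4\epsilon\nu(x)$. The random function $\nu$ has three properties.
\begin{enumerate}
\item[(R1)] $\E\nu(x)=0$ and $|\nu(x)|\le1/8$.
\item[(R2)] If step $t$ is uphill, then $\nu(x_{t+1})=\nu(x_t)$ for every sample.
\item[(R3)] If step $t$ is short and downhill, then a fresh sample satisfies $\nu(x_{t+1})-\nu(x_t)\ge\rho_t$ with probability at least $1/3$, where $\rho_t=\eta_t/(16\bar\eta)\le1/16$.
\end{enumerate}

\paragraph{Arbitrary step sizes.}
Let $\vartheta$ be uniform on $[0,2\pi]$ and take
\[
\nu=\tfrac18\cos\bigl((u-y)/\bar\eta+\vartheta\bigr).
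\]
The two bounds and (R1) are immediate. An uphill step preserves $u-y$, which gives (R2). A downhill step increases $u-y$ by $2\eta_t$, so the difference in (R3) has the law of $\frac14\sin(\eta_t/\bar\eta)\cos\vartheta$. Now use $\Pr(\cos\vartheta\ge1/2)=1/3$ and $\sin s\ge s/2$ on $[0,1]$.

\paragraph{A constant step size.}
If $\eta>\bar\eta$, take $\nu=0$. Otherwise we use the fact that sign iterates stay on a lattice, as do \citet{tao2026b}. Here $y_t\in\eta\mathbb Z$ and $u_t-y_t\in2\eta\mathbb Z$. Let the noise be $\chi\nabla G$, where
\begin{equation}
G(u,y)=\frac{\epsilon\eta^2}{4\pi\bar\eta}\,\sin\frac{2\pi y}\eta\,\cos\frac{\pi(u-y)}{2\eta}
\label{eq:G}
\end{equation}
and $\chi\in[-1,1]$ is symmetric with $\Pr(\chi\ge1/4)\ge1/3$.

The trigonometric product is the average of two plane waves with squared frequencies at most $13\pi^2/(2\eta^2)$. Hence $\norm{\nabla G}\le\epsilon$ and $\norm{\nabla^2G}\le6\epsilon/\bar\eta\le\bar L$. On the lattice, $\partial_uG=0$ and
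\[
\nu=\chi\,\frac\eta{8\bar\eta}\,(-1)^{(u-y)/(2\eta)}.
\]
An uphill step preserves $\nu$ and a downhill step reverses its sign. This gives (R1)--(R3) with a gradient oracle.

\section{Proofs for the stochastic results}
\subsection{Proof of Theorem~\ref{thm:main}}
Use the objective of Appendix~\ref{app:objective} and the noise of Appendix~\ref{app:ripple}. Add the gradient of the independent linear term $8\epsilon(J-1)y$, where
\[
\Pr(J=1/\delta)=\delta,\qquad\Pr(J=0)=1-\delta,\qquad \delta=64\epsilon^2/\bar H^2\le1/2.
\]
We call a sample with $J\ne0$ a \emph{spike}. The added slope has mean zero and variance at most $\bar H^2$. Therefore $(\E\norm g^2)^{1/2}\le C\epsilon+H/4\le H$, and every sample is $L$-Lipschitz. Assumption~\ref{ass:oracle} holds.

The scalar estimate obeys
\begin{equation}
\begin{split}
Z_{t+1}&=(1-\beta)Z_t+\frac1b\sum_{i=1}^bq_i,\qquad q_i=\zeta_ih_i^+-h_i^-,\\
h_i&=\beta\bigl(2J_i-1+\nu_i(x_{t+1})\bigr)+(1-\beta)\bigl(\nu_i(x_{t+1})-\nu_i(x_t)\bigr),
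\end{split}
\label{eq:scalar}
\end{equation}
where $\beta=\beta_{t+1}$ and $b=b_{t+1}$. Each $q_i$ has conditional mean $\beta$, so $\E Z_t=1$ for all $t$.

We also have $Z_1\ge-9/8$. After an uphill step, (R2) gives $q_i\ge-9\beta/8$. After a downhill step, $Z_t>0$ and $q_i\ge-9/8$. Induction and Markov's inequality for $Z_t+2$ now give
\begin{equation}
Z_t\ge-9/8,\qquad\E(Z_t+2)=3,\qquad\Pr(Z_t>1/\theta)\le3\theta.
\label{eq:moments}
\end{equation}

The main step bounds how far the method travels downhill before its sign becomes wrong.

\begin{lemma}\label{lem:interval}
Let $I=\{s,\ldots,s'\}\subseteq\{1,\ldots,K\}$ and $N_I=\sum_{t=s+1}^{s'}b_t$. Let $\Lambda_I$ be the total length of the steps in $I$, and let $D_I$ be that of its short downhill steps. For every $\theta\in(0,1]$,
\[
\E D_I\le\Bigl(3\theta+\frac{\delta N_I}a\Bigr)\Lambda_I+\frac{C\bar\eta}\theta\Bigl(1+\sqrt{N_I/a}\Bigr).
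\]
\end{lemma}
\begin{proof}
Define a modified run $Z'$ that agrees with the true run through time $s$ and afterwards sets $\zeta_i=0$ for every spike. The two runs differ on $I$ only if some spike has $\zeta_i\ne0$. This has probability at most $\delta N_I/a$. The bound $Z'_t\ge-9/8$ holds as before.

In the modified run, a spike contributes $q_i\le0$. After an uphill step, any other sample has $h_i\le-7\beta/8\le0$. Thus, once $Z'_t\le0$, this remains true for the rest of $I$.

Condition on a history with $Z'_t>0$, and let $q$ be one of the next $b$ independent messages. A sample that is not a spike has mean $-\beta$, so $\E q\le-\beta/2$. Put $\Psi(x)=e^{-x}-1+x\ge0$. Independence and Bernoulli's inequality give
\begin{equation}
\E e^{-\theta Z'_{t+1}}
\ge e^{-\theta Z'_t}\bigl(\E e^{-\theta q/b}\bigr)^b
\ge e^{-\theta Z'_t}\Bigl(1+\frac{\theta\beta}2+b\,\E\Psi(\theta q/b)\Bigr).
\label{eq:exp}
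\end{equation}
If step $t$ is short, we claim that
\begin{equation}
\frac{\theta\beta}2+b\,\E\Psi(\theta q/b)\ge\frac{\theta^2v_t}{72},
\qquad v_t=\min\Bigl\{\rho_t,\frac{a\rho_t^2}{b_{t+1}}\Bigr\}.
\label{eq:gain}
\end{equation}
For $\beta\ge\rho_t/4$, the first term suffices. Suppose that $\beta<\rho_t/4$. With probability at least $1/(6a)$, the sample is not a spike, it satisfies the inequality in (R3), and $\zeta=a$. On this event
\[
q\ge a\bigl((1-\beta)\rho_t-9\beta/8\bigr)\ge a\rho_t/2.
\]
Since $\Psi(x)\ge\frac13\min\{x,x^2\}$ for $x\ge0$, we obtain \eqref{eq:gain}.

Stop $Z'$ at its first nonpositive value in $I$. By \eqref{eq:exp}, the stopped process $e^{-\theta(Z'_t+2)}$ is a submartingale. It is at most $1$, and by \eqref{eq:moments} its initial mean is at least $1-3\theta$. Its expected increments therefore sum to at most $3\theta$.

Let $P_t=\Pr(0<Z'_t\le1/\theta)$. On this event the process has not stopped, and $e^{-\theta(Z'_t+2)}\ge e^{-3}$. Summing \eqref{eq:gain} over the short steps with $s\le t<s'$ gives $\sum v_tP_t\le C/\theta$. Since $\rho_t\le v_t+\sqrt{v_tb_{t+1}/a}$, Cauchy--Schwarz yields
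\[
\sum\eta_tP_t=16\bar\eta\sum\rho_tP_t\le\frac{C\bar\eta}\theta\Bigl(1+\sqrt{N_I/a}\Bigr).
\]
Finally, $\Pr(Z_t>0)\le P_t+3\theta+\delta N_I/a$, and step $s'$ contributes at most $\bar\eta$ to $D_I$. Summing over $I$ proves the lemma.
\end{proof}

Fix $t$ and $\theta$. Partition $\{1,\ldots,t\}$ from left to right into maximal intervals with $N_I\le\theta a/\delta$. This is possible because a singleton has $N_I=0$. For each interval except the last, adding the first batch of the next interval to $N_I$ exceeds $\theta a/\delta$. These sets of messages are disjoint, so there are at most $1+\delta N/(\theta a)$ intervals.

Each interval has $1+\sqrt{N_I/a}\le2/\sqrt\delta$. Since $\bar\eta/\sqrt\delta=4\bar H/\bar L$, Lemma~\ref{lem:interval} gives \eqref{eq:criterion} with
\[
A=C\,\frac{\bar H}{\bar L}\Bigl(1+\frac{\delta N}a\Bigr)
\le C\Bigl(\frac HL+\frac{N\epsilon^2}{a\,d^{3/2}LH}\Bigr).
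\]
Under \eqref{eq:accuracy} and the second alternative in \eqref{eq:budget}, this is at most $Cc_0\Delta/\epsilon$. Lemma~\ref{lem:dyadic} therefore covers both alternatives, and Lemma~\ref{lem:truncate} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:sym}}
Two cases need no noise. If $\eta>\bar\eta$, use the objective of Appendix~\ref{app:objective}, for which $D_t=0$. If $K\eta\le\Delta/(2\epsilon)$, use $\tilde f=-\epsilon w$.

Assume from now on that $\eta\le\bar\eta$ and $K\eta>\Delta/(2\epsilon)$. Then $K>2c_0dL\Delta/\epsilon^2$, so $K\le c_0K_{\rm sym}$ implies
\begin{equation}
K\le Cc_0\frac{\bar L\bar H\Delta}{n\epsilon^3},\qquad
K\le Cc_0\frac{\bar LH^2\Delta}{n\epsilon^4}.
\label{eq:two-budgets}
\end{equation}
Put $R=\bar L\bar H\eta/(n\epsilon^2)$. The first inequality gives
\begin{equation}
K\eta/R\le Cc_0\Delta/\epsilon,\qquad\text{and hence}\qquad R\ge1/(Cc_0)\ge1.
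\label{eq:R}
\end{equation}

\subsubsection*{Case 1: $\beta\le\bar L\eta/\bar H$}
Use the objective of Appendix~\ref{app:objective} and the function $G$ in \eqref{eq:G}, with uniform $\chi$ and no spikes. The sample functions have the required smoothness and gradient bounds.

In units of $4\epsilon$, a message equals $\beta(1+\nu)\ge0$ after an uphill step. It equals $\beta+(2-\beta)\nu\ge-1/4$ after a downhill step. Hence $Z_t\ge-1/4$ and $\E Z_t=1$, so \eqref{eq:moments} holds.

Given the past, $Z_{t+1}$ is symmetric about $Z_t+\beta(1-Z_t)\le Z_t+2\beta$. If $Z_t>0$, its conditional variance is at least
\[
v=\frac{\eta^2}{192\,n\bar\eta^2}\ge\frac{R\bar L\eta}{C\bar H}.
\]
Let $\Theta_t=e^{-\theta Z_t}\in(0,2]$, where $\theta\in(0,1]$. Using $\cosh x\ge1+x^2/2$, we get
\begin{align*}
\E[\Theta_{t+1}\mid\text{past}]
&\ge\Theta_te^{-2\beta}\bigl(1+\tfrac12\theta^2v\,\ind{Z_t>0}\bigr)\\
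&\ge\Theta_t-4\beta+\tfrac12e^{-3}\theta^2v\,\ind{0<Z_t\le1/\theta}.
\end{align*}
Summing gives $\sum_{s\le t}\Pr(0<Z_s\le1/\theta)\le C(1+\beta K)/(\theta^2v)$. Thus \eqref{eq:criterion} holds with
\[
A=\frac{C\eta(1+\beta K)}v\le C\Bigl(\frac{\bar H}{R\bar L}+\frac{K\eta}R\Bigr)\le Cc_0\frac\Delta\epsilon,
\]
by \eqref{eq:accuracy} and \eqref{eq:R}. Lemmas~\ref{lem:dyadic} and~\ref{lem:truncate} finish this case.

\subsubsection*{Case 2: $\beta>\bar L\eta/\bar H$}
In this case
\begin{equation}
\beta>Rn\epsilon^2/\bar H^2,\qquad \eta/\beta<H/(\sqrt kL).
\label{eq:case2}
\end{equation}
For a small absolute constant $c_1$, fixed before $c_0$, set
\[
\lambda=\min\{4\epsilon,\ c_1\bar L\eta/\beta\},\qquad\gamma=800\lambda,\qquad
T=\lfloor10^{-7}/\beta\rfloor,\qquad T_0=\lceil3\beta^{-1}\log(e/\beta)\rceil.
\]
By \eqref{eq:case2}, $\log(e/\beta)\le C\sqrt k\log(H/\epsilon)$. Therefore
\begin{equation}
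\epsilon\eta T_0\le C\epsilon H\log(H/\epsilon)/L\le Cc_0\Delta.
\label{eq:burn}
\end{equation}

\paragraph{The noise.}
Take $\tilde f=-\epsilon w+\phi(y)$, with $\phi$ defined below, and $G=\sigma_ww+\sigma_yy$. Here $\sigma_w=H/4$. We set $\sigma_y=\gamma\sqrt{3n/\beta}$ if $T\ge10$, and $\sigma_y=0$ otherwise. By \eqref{eq:R} and \eqref{eq:case2}, $\sigma_y\le C\bar H/\sqrt R\le\bar H$. Hence the noise has norm at most $H/2$ in $x$.

Since the noise is additive, the estimation errors do not depend on the trajectory. The errors in $\partial_w$ and $\partial_y$ are $\sigma_w\sqrt{\beta/(3n)}\,X_t$ and $\sigma_y\sqrt{\beta/(3n)}\,X_t$, where
\[
X_t=(1-\beta)X_{t-1}+\sqrt\beta\,\varsigma_t,\qquad\operatorname{Var}X_1\le1/\beta.
\]
The $\varsigma_t$ are independent sums of uniform variables, scaled to variance one.

Every nontrivial linear combination of $X_1,\varsigma_2,\varsigma_3,\ldots$ is symmetric and log-concave. A log-concave density on $\R$ with variance $\sigma^2$ is bounded by $1/\sigma$ \citep[Lemma~5.5]{lovasz2007}. If $t-1\ge\beta^{-1}\log(e/\beta)$, then $(1-\beta)^{t-1}\le\beta/e$. For such $t$, the variance of $X_t$ lies in $[1/4,2]$, and its density is at most $2$.

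The first coordinate moves by $\eta S_t$, where $S_t=1$ if $X_t\le\mu:=(\epsilon/H)\sqrt{48n/\beta}$, and $S_t=-1$ otherwise. By symmetry,
\begin{equation}
\E S_t=\Pr(|X_t|\le\mu)\le\min\{1,4\mu\}\qquad(t\ge T_0).
\label{eq:S}
\end{equation}

\paragraph{The ratchet.}
We construct $\phi$ and variables $Y_s$, for $s\ge T_0$, such that
\begin{equation}
\phi(y_{t+1})\ge20\lambda\eta\sum_{s=T_0}^tY_s-C\epsilon\eta T_0,\qquad\E Y_s\ge1/10.
\label{eq:ratchet}
\end{equation}
If $T<10$, then $\beta>10^{-8}$. Take $\phi(0)=0$ and $\phi'(y)=20\lambda(1-2\cos(2\pi y/\eta))$. This is $\bar L$-smooth for small $c_1$, and its derivative is negative on $\eta\mathbb Z$. Hence $y_{t+1}=t\eta$ and $\phi(y_{t+1})=20\lambda\eta t$, so we may take $Y_s=1$.

Suppose that $T\ge10$. Fix a $1$-periodic function $\varphi$ that equals $1/20$ except for a triangular dip to $-10$ at each integer. Choose the width of the dip so that $\varphi$ has mean $1/40$. With $\Pi=\eta\lfloor T/10\rfloor$, put
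\[
\phi(0)=0,\qquad\phi'(y)=\gamma\,\varphi(y/\Pi).
\]
Then $|\phi'|\le C\epsilon$ and $\phi(y)\ge20\lambda y-C\epsilon\Pi$. Also $\Pi\ge10^{-9}\eta/\beta$, so $\phi$ is $\bar L$-smooth for small $c_1$.

The variable $y$ moves right exactly when $\varphi(y_t/\Pi)+X_t\le0$. Let $X_s^*=\max_{s-T<i\le s}X_i$. Then
\[
\frac{y_{s+1}-y_{s+1-T}}{\eta T}\ge
\begin{cases}
1,&X_s^*\le-1/20,\\
-1/10,&X_s^*\le10,\\
-1,&\text{always}.
\end{cases}
\]
For the middle line, note that $\Pi\in\eta\mathbb Z$. While $X_i\le10$, the variable $y$ moves right from every multiple of $\Pi$, so it cannot fall by more than $\Pi$.

Let $\Gamma$ equal $1$ on $(-\infty,-1/10]$, equal $-1/10$ on $[-1/20,9]$, equal $-1$ on $[10,\infty)$, and be linear in the two gaps. Set $Y_s=\Gamma(X_s^*)$. The displayed ratio is at least $Y_s$. Summing over $s$ and telescoping gives $y_{t+1}\ge\eta\sum_{s=T_0}^tY_s-2\eta T_0$. This proves the first part of \eqref{eq:ratchet}.

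For the mean, put $i_0=s-T+1$ and write $X_i=(1-\beta)^{i-i_0}(X_{i_0}+W_i)$ for $i_0\le i\le s$. The prefactor lies in $[1-10^{-7},1]$, and $W_i$ is a martingale with variance at most $2\cdot10^{-7}$. Kolmogorov's inequality gives $\Pr(\max_i|W_i|>0.01)\le0.01$. The density and variance bounds give $\Pr(X_{i_0}\le-1/8)\ge1/4$ and $\Pr(X_{i_0}>8)\le1/32$. Hence
\[
\Pr(X_s^*\le-1/10)\ge0.24,\qquad\Pr(X_s^*>9)\le0.05.
\]
It follows that $\E Y_s\ge-0.1+1.1\cdot0.24-0.9\cdot0.05\ge0.1$, which proves \eqref{eq:ratchet}.

\paragraph{The net drift.}
Let $V_s=20\lambda Y_s-\epsilon S_s$. By \eqref{eq:S} and \eqref{eq:ratchet}, $\E V_s\ge\lambda$ when $\lambda=4\epsilon$. When $\lambda=c_1\bar L\eta/\beta$, we use $4\mu\epsilon\le\lambda+4\mu^2\epsilon^2/\lambda$. In both cases
\[
\eta\,\E V_s\ge\lambda\eta-\frac{Cn\epsilon^4}{\bar LH^2}.
\]
By the second inequality in \eqref{eq:two-budgets}, the last term totals at most $Cc_0\Delta$ over $K$ steps. Together with \eqref{eq:burn}, this shows that for $t\le K$,
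\begin{equation}
\tilde f(x_{t+1})\ge-\Delta/4+\lambda\eta t+\eta\Sigma_t,\qquad
\Sigma_t=\sum_{s=T_0}^t(V_s-\E V_s).
\label{eq:drift}
\end{equation}

\paragraph{The fluctuations.}
We claim that
\begin{equation}
\E\max_{t\le t'}\Sigma_t^2\le C\epsilon^2t'/\beta\qquad\text{for all }t'>0.
\label{eq:maximal}
\end{equation}
Let $\E_i$ condition on $X_1,\ldots,X_i$. We use the martingale decomposition of \citet{hannan1973}:
\[
V_s-\E V_s=\sum_{j=0}^{s-2}(\E_{s-j}-\E_{s-j-1})V_s+(\E_1V_s-\E V_s).
\]
The variable $Y_s$ is Lipschitz in $\varsigma_{s-j}$ with constant $C\sqrt\beta(1-\beta)^{(j-T)^+}$.

For $j\ge1$, the variable $X_s-(1-\beta)^jX_{s-j}$ is independent of the history up to time $s-j$. It is log-concave with variance at least $\frac14\min\{1,\beta j\}$. By the density bound, $\E_{s-j}S_s$ is Lipschitz in $X_{s-j}$ with constant $4(1-\beta)^j/\sqrt{\min\{1,\beta j\}}$.

A Lipschitz function of a variable with unit variance has standard deviation at most its Lipschitz constant. The $j$th term of the decomposition therefore has $L^2$ norm at most $\alpha_j$, where $\alpha_0=C\epsilon$ and
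\[
\alpha_j=C\epsilon\sqrt\beta\left[(1-\beta)^{(j-T)^+}+\frac{(1-\beta)^j}{\sqrt{\min\{1,\beta j\}}}\right]\quad(j\ge1).
\]
These numbers satisfy $\sum_j\alpha_j\le C\epsilon/\sqrt\beta$.

For fixed $j$, the terms are martingale differences in $s$. By Doob's inequality, their maximal partial sum up to $t'$ has $L^2$ norm at most $2\alpha_j\sqrt{t'}$. The same Lipschitz estimates, applied to $X_1$, bound the $L^2$ norm of $\E_1V_s-\E V_s$ by $C\epsilon\beta^{-1/2}(1-\beta)^{s-T-1}$. The sum of these bounds over $s\ge T_0$ is at most $C\epsilon/\sqrt\beta$. Since $\Sigma_t=0$ for $t<T_0$, the triangle inequality proves \eqref{eq:maximal}.

Finally, let $t_*=\Delta/(4\lambda\eta)$. By \eqref{eq:drift}, the inequality $\tilde f(x_{t+1})<-\Delta/2$ requires $|\Sigma_t|>\lambda(t_*+t)$. In that case $\max_{t\le2^jt_*}|\Sigma_t|>2^{j-1}\lambda t_*$ for some $j\ge0$. By \eqref{eq:maximal} and \eqref{eq:case2}, this has probability at most
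\[
\sum_{j\ge0}\frac{C\epsilon^2}{2^j\beta\lambda^2t_*}
\le\frac{C\epsilon^2\eta}{\beta\lambda\Delta}
\le\frac C\Delta\max\Bigl\{\frac{\epsilon H}L,\frac{\epsilon^2}{\bar L}\Bigr\}\le Cc_0\le\frac14.
\]
Thus \eqref{eq:survive} holds, and Lemma~\ref{lem:truncate} applies. Since $G$ is linear, every sample function is $L$-smooth. Its gradient norm is at most $C\epsilon+H/2\le H$.\qed

\subsection{The matching upper bounds}
The lower bounds in Corollaries~\ref{cor:main} and~\ref{cor:sym} follow from the theorems at accuracy $2\epsilon$, after decreasing $c_0$. Indeed, \eqref{eq:failure} then gives $\E\lVert\nabla f(x_\tau)\rVert_p\ge3\epsilon/2$.

\begin{proof}[Upper bound in Corollary~\ref{cor:main}]
For a target tracking error $\bar e>0$, choose
\[
\eta=\min\Bigl\{\frac\epsilon{2Ld},\frac{n\bar e^2}{8aHL\sqrt d}\Bigr\},\quad
\beta=\frac{L\eta\sqrt d}H,\quad
K=\Bigl\lceil\frac{4\Delta}{\eta\epsilon}\Bigr\rceil,\quad
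B_0=\Bigl\lceil\frac{2aH^2}{n\bar e^2}\Bigr\rceil.
\]
By \eqref{eq:accuracy}, $\beta\le1\le\beta K$. Hence \eqref{eq:tracking} gives $\overline E_K\le\bar e^2$. We also have $\Delta/(\eta K)+L\eta d/2\le\epsilon/2$ and
\begin{equation}
K+B_0=O\!\left(\frac{dL\Delta}{\epsilon^2}+\frac{a\sqrt d\,L\Delta H}{n\epsilon\bar e^2}\right).
\label{eq:tuned}
\end{equation}
Take $\bar e=\epsilon/(4\sqrt d)$ in \eqref{eq:master}, and use $\lVert\cdot\rVert_p\le\normone\cdot$.
\end{proof}

\begin{proof}[Upper bound in Corollary~\ref{cor:sym}]
The first entry of the minimum comes from Corollary~\ref{cor:main}. For the second, take $\beta=B_0=1$ and argue as in \citet{bernstein2019}.

Sums of independent symmetric unimodal variables are symmetric and unimodal \citep{wintner1938}. Each coordinate error $e$ therefore has this property, with variance at most $\sigma^2=H^2/n$. The function $s\mapsto\Pr(|e|<s)$ is concave on $(0,\infty)$ and is at least $3/4$ at $2\sigma$. Hence it is at least $\frac34s/(s+2\sigma)$. Writing $g=\nabla f(x_t)$, we get
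\[
\E[\langle g,\Sign(z_t)\rangle\mid x_t]
\ge\frac34\sum_i\frac{g_i^2}{|g_i|+2\sigma}\ge\frac34\,\frac{\norm g^2}{\norm g+2\sigma}.
\]
The last expression is convex and increasing in $\norm g$. Let $\bar g=\E\norm{\nabla f(x_\tau)}$ and $\eta=\sqrt{2\Delta/(LdK)}$. Smoothness and Jensen's inequality give $\frac34\bar g^2/(\bar g+2\sigma)\le\sqrt{2dL\Delta/K}$. Thus $K=O(dL\Delta(\epsilon^2+\sigma^2)/\epsilon^4)$ suffices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dither}]
The bound \eqref{eq:tracking} holds for any steps of squared length $\eta^2d$ that are chosen before the next samples \citep[Appendix~B.1]{jiang2026}.

Let $\mathcal H(z)=\max_{\norminf v\le1}\{\langle v,z\rangle-\frac\kappa2\norm v^2\}$. This function is convex and $1/\kappa$-smooth, with $\mathcal H(0)=0$. Its gradient at $z$ is the mean of $\Sign(z+\kappa U_t)$. Since $\mathcal H(z)\le\langle\nabla\mathcal H(z),z\rangle$, smoothness gives
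\[
\norm g-\frac\kappa2\le\mathcal H(g)\le\langle\nabla\mathcal H(z),g\rangle+\frac{\norm{g-z}^2}{2\kappa}.
\]
Insert this in the smoothness inequality for $f$ and sum over $t$ to obtain the stated bound. The complexity follows from \eqref{eq:tuned} with $\kappa=\bar e=\epsilon/2$.
\end{proof}

\section{Proofs for finite sums}
\begin{proof}[Proof of Theorem~\ref{thm:fs}]
Let $f$ be obtained from the objective of Appendix~\ref{app:objective} by Lemma~\ref{lem:truncate}, and use the compressor \eqref{eq:Q}. If $\eta>\bar\eta$, take all components equal to $f$. Then $D_t=0$ and we are done.

Otherwise take $f_{j,i}=f+\chi_iG$, with $G$ from \eqref{eq:G}. Let $\lfloor m/2\rfloor$ of the $\chi_i$ equal $1$, let as many equal $-1$, and let the remaining one, if any, equal $0$. The components are $L$-smooth and average to $f$. A uniformly sampled $\chi_i$ is symmetric and equals $1$ with probability at least $1/3$. Hence (R1)--(R3) hold.

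At a refresh, $Z_t=1$. Between refreshes, $Z_t$ follows \eqref{eq:scalar} with $\beta=0$ and no spikes. Thus \eqref{eq:moments} holds. The proof of Lemma~\ref{lem:interval} applies with $\delta=0$ to every interval that contains no refresh after its first time.

Split $\{1,\ldots,t\}$ at the refresh times. There are at most $r$ intervals, and $\sum_I\sqrt{N_I}\le\sqrt{rN}$ by Cauchy--Schwarz. Hence \eqref{eq:criterion} holds with
\[
A=C\bar\eta\bigl(r+\sqrt{rN/a}\bigr)\le\frac{C\epsilon}{dL}\bigl(r+\sqrt{rN/a}\bigr).
\]
Lemma~\ref{lem:dyadic} now covers both entries of the minimum in the theorem, and Lemma~\ref{lem:truncate} gives \eqref{eq:failure}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fs}]
Apply Theorem~\ref{thm:fs} at accuracy $2\epsilon$. The guarantee forces both $K$ and $r+\sqrt{rN/a}$ to be $\Omega(dL\Delta/\epsilon^2)$. Since $r\le N_{\rm grad}/M$, $N\le N_{\rm grad}$ and $a\le M$,
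\[
r+\sqrt{rN/a}\le\frac{2N_{\rm grad}}{\sqrt{aM}}.
\]
We also have $N_{\rm grad}\ge nK$ and $N_{\rm grad}\ge M$. Together these give
\[
N_{\rm grad}=\Omega\!\left(M+\frac{dL\Delta}{\epsilon^2}\bigl[n+\sqrt{aM}\bigr]\right),
\]
which matches \eqref{eq:fs-known}.
\end{proof}
\end{document}
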